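# Censored Quantile Regression for Continuous Responses at a Nearly Parametric Rate, Without Density or Design Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global quantile regression can describe covariates that act on only part of a response distribution. Its theory for censored data rests on conditions on the densities, the design and the censoring law. We show that these conditions are not needed for estimating the conditional distribution.

We assume that the response has a continuous conditional distribution function and is independent of the censoring time given $p$ covariates. We also assume that its quantiles are linear at all levels up to $\tau_U<1$, with at most $k$ nonzero coefficients at each level. From $n$ independent subjects we estimate the conditional distribution function, capped at $\tau_U$, by multiscale log-rank comparisons. The largest error over a new subject's follow-up window has mean square at most $c\,k\log(pn)\log^6 n/n$, where $c$ depends only on $\tau_U$. Neither $k$ nor the censoring law has to be known. For $2\le k\le p/8$ the rate is minimax up to powers of $\log n$.

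We also obtain an oracle inequality under misspecification and an extension to nonlinear classes of finite pseudo-dimension. Given a bound on $k$, a selection rule controls false selections in finite samples. Neither continuity nor the model for the lower quantiles can be dropped. We do not give an efficient algorithm for the estimator.

**Keywords:** Censoring; Chaining; Minimax rate; Quantile regression; Variable selection; Varying covariate effects

## 1 Introduction

A risk factor often matters for some patients and not for others. In the dialysis study analyzed by Peng, Xu and Kutner (2014), restless leg syndrome was associated with the lower quantiles of survival time, and the association faded at higher levels. Those authors argued that a predictive model should retain such partial effects, and they worked with a quantile model that is linear over a continuum of levels. We study the version

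$$Q_Y(\tau\mid Z)=Z^T\beta_0(\tau),\qquad \tau\in(0,\tau_U],\tag{1}$$

where $Z\in\mathbb R^p$ has first component 1 and $\tau_U<1$. The response $Y$ is censored by $C\in(-\infty,\infty]$. We observe $n\ge3$ independent copies of $(X,\delta,Z)$, with $X=Y\wedge C$ and $\delta=I(Y\le C)$.

Peng, Xu and Kutner (2014) studied an adaptive LASSO for fixed $p$, with bounded covariates, a positive and smooth conditional density, and censoring independent of $(Y,Z)$. They deferred the case $p\gg n$, and suggested handling covariate-dependent censoring through a model for $C$ given $Z$. For uncensored data, high-dimensional theory is given by Belloni and Chernozhukov (2011), Zheng, Peng and He (2015), and Jacobson, Ham and Sherwood (2026).

Covariate-dependent censoring is harder. Wang and Wang (2009) handled it by smoothing over the covariates. Portnoy (2003), Peng and Huang (2008) and Huang (2010) avoided smoothing by fitting (1) from low levels upward. Errors made at one level then feed into all later levels.

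The closest results to ours are those of Zheng, Peng and He (2018) and He, Pan, Tan and Zhou (2022), who controlled this accumulation in high dimensions. They require smoothness and lower bounds for conditional densities, tail and eigenvalue conditions on the design, and little or no censoring below an initial quantile. Without covariates, in contrast, the Kaplan–Meier estimator obeys a distribution-free bound in a weighted supremum norm (Bitouzé, Laurent and Massart, 1999). This raises the question of whether model (1) can be learned at a parametric rate without such conditions.

We show that it can, up to logarithms, provided that the conditional distribution function $F_0(\cdot\mid Z)$ is continuous and that $Y$ and $C$ are independent given $Z$. We measure the error of an estimate $F$ by

$$\mathcal L(F)=E\sup_{u\le C}\{F(u\mid Z)-F_0(u\mid Z)\wedge\tau_U\}^2,\tag{2}$$

where the expectation is over a new pair $(Z,C)$. The supremum lies inside the expectation, so each subject's predicted survival curve is judged at its own worst point. If each $\beta_0(\tau)$ has at most $k$ nonzero components, our estimator satisfies

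$$E\,\mathcal L(\hat F)\le c(\tau_U)\,\frac{k\log(pn)\log^6n}{n}.$$

The response need not have a density. The covariates may be collinear and need not have moments. The censoring law may have atoms, depend arbitrarily on $Z$, and end follow-up early. The active set may change freely with $\tau$, so more than $n$ covariates may be relevant overall. To our knowledge such a bound is new even without censoring.

The argument starts from a classical fact. If two continuous cumulative hazards both compensate the observed counting process, their difference, stopped at $X$, is a continuous martingale of finite variation and so vanishes. This holds whatever the censoring law, and we prove a quantitative version of it.

Several ingredients are borrowed. The compensator is that of Peng and Huang (2008). Estimation by pairwise tests follows Birgé (2006), and Baraud and Birgé (2009) for counting processes. The form of our penalized criterion is that of Baraud, Birgé and Sart (2017). Those works use Hellinger-type distances, in which model (1) is not totally bounded. The new elements are the test and its analysis.

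## 2 The Proposed Methods

### 2.1 Penalized multiscale log-rank estimation

Put $H=-\log(1-\tau_U)$ and $L=\lceil\log_2n\rceil$. For a measurable function $\beta:(0,\tau_U]\to\mathbb R^p$, define

$$\Lambda_\beta(u\mid z)=\int_0^{\tau_U}\frac{I\{z^T\beta(\tau)\le u\}}{1-\tau}\,d\tau,\qquad F_\beta=1-e^{-\Lambda_\beta},\qquad k(\beta)=1\vee\max_\tau\|\beta(\tau)\|_0 .$$

Here $\|\cdot\|_0$ counts nonzero components, including the intercept.

Let $\mathcal B_n$ be the set of $\beta$ for which $Z_i^T\beta(\tau)$ is strictly increasing in $\tau$ for every $i$. For such $\beta$, the function $\Lambda_\beta(\cdot\mid Z_i)$ rises continuously from 0 to $H$.

To compare $\alpha,\beta\in\mathcal B_n$, write

$$a_i=\Lambda_\alpha(\cdot\mid Z_i),\quad b_i=\Lambda_\beta(\cdot\mid Z_i),\quad \sigma_i=a_i+b_i,\quad \bar u_i=Z_i^T\alpha(\tau_U)\wedge Z_i^T\beta(\tau_U).$$

We use $\sigma_i$ as a clock. The relation $r_i\{\sigma_i(u)\}=a_i(u)-b_i(u)$, with $r_i=0$ on $(-\infty,0]$, defines a 1-Lipschitz function $r_i$ on $(-\infty,2H]$. Set

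$$A_hf(s)=\frac1h\int_{s-h}^sf(x)\,dx,\qquad h_j=4H2^{-j},\qquad \varphi_i=\sum_{j=1}^L(r_i-A_{h_j}r_i).\tag{3}$$

Thus $\varphi_i$ compares the current gap between the two cumulative hazards with its recent averages at $L$ scales.

With $N_i(u)=\delta_iI(X_i\le u)$, our weighted log-rank statistic is

$$T_n(\alpha,\beta)=\sum_{i=1}^n\int_{u\le\bar u_i}\varphi_i\{\sigma_i(u)\}\Big\{dN_i(u)-\tfrac12I(X_i\ge u)\,d\sigma_i(u)\Big\}.$$

It satisfies $T_n(\alpha,\beta)=-T_n(\beta,\alpha)$, and large values favor $\alpha$. The lack of fit of $\beta$ is

$$W_n(\beta)=\sup_{\alpha\in\mathcal B_n}\{T_n(\alpha,\beta)-\lambda_nk(\alpha)\},\qquad \lambda_n=\kappa L^5\log(pn).$$

The estimator $\hat\beta$ is any element of $\mathcal B_n$ that minimizes $W_n(\beta)+\lambda_nk(\beta)$ to within 1, and $\hat F=F_{\hat\beta}$. If this choice is not measurable, expectations are read as outer expectations.

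### 2.2 Finite-sample results

We impose two conditions.

- **C1** $Y$ and $C$ are independent given $Z$.
- **C2** $F_0(\cdot\mid Z)$ is almost surely continuous.

The first theorem does not assume model (1). To express the approximation error, define the 2-variation of $f$ on an interval $J$ by

$$v(f;J)^2=\sup\Big\{\sum_l\{f(u_l)-f(u_{l-1})\}^2:\ u_0<u_1<\dots<u_m\text{ in }J\Big\}.$$

Call a nonrandom $\alpha$ *admissible* if $Z^T\alpha(\tau)$ is almost surely strictly increasing in $\tau$. With $\Lambda_0=-\log(1-F_0)$, put

$$\operatorname{app}(\alpha)=E\,v\big(\Lambda_0(\cdot\mid Z)-\Lambda_\alpha(\cdot\mid Z);\,(-\infty,X\wedge Z^T\alpha(\tau_U)]\big)^2 .$$

We take model (1) to mean that $\beta_0$ is measurable and that the equality holds almost surely for all levels at once. Under (1) and C2, $\beta_0$ is admissible and $\operatorname{app}(\beta_0)=0$.

**Theorem 1.** *There is a constant $\kappa_0$, depending only on $\tau_U$, such that under C1–C2 and for $\kappa\ge\kappa_0$,*

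$$E\,\mathcal L(\hat F)\le c\,L^6\inf_{\alpha\ \mathrm{admissible}}\Big\{\operatorname{app}(\alpha)+\frac{k(\alpha)\log(pn)}n\Big\},$$

*where $c$ depends only on $\tau_U$ and $\kappa$. In particular, under model (1),*

$$E\,\mathcal L(\hat F)\le c\,k(\beta_0)\log(pn)L^6/n .$$

No identifiability condition is needed, because (2) counts errors only where follow-up is possible. With $G(u\mid Z)=\mathrm{pr}(C\ge u\mid Z)$, we have

$$\mathcal L(F)\ge E\sup_uG(u\mid Z)\{F(u\mid Z)-F_0(u\mid Z)\wedge\tau_U\}^2.$$

Without censoring, $\mathcal L$ is the mean squared Kolmogorov distance between the capped conditional distribution functions.

**Theorem 2.** *Let $2\le k\le p/8$. For every estimator $\tilde F$ there is a distribution satisfying C1, C2 and (1), with $k(\beta_0)\le k$, under which*

$$E\,\mathcal L(\tilde F)\ge c'\min\{1,\ k\log(p/k)/n\},$$

*where $c'>0$ depends only on $\tau_U$.*

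This lower bound is a standard one and comes from uncensored Gaussian regression with constant slopes. Varying effects, arbitrary designs and unknown censoring together therefore raise the minimax risk by a factor of order at most $\log^7n$.

### 2.3 Inference and variable selection

Given an upper bound $K$ on $k(\beta_0)$, define the confidence set

$$\mathcal C_K=\{\beta\in\mathcal B_n:\ k(\beta)\le K,\ W_n(\beta)\le0\}.$$

For a set of levels $\Delta\subset(0,\tau_U]$, let $S_0(\Delta)$ contain the indices $j$ for which the component $\beta_0^{(j)}$ is not identically zero on $\Delta$. We select the variables that every acceptable fit needs:

$$\hat S(\Delta)=\{j:\ \text{no }\beta\in\mathcal C_K\text{ has }\beta^{(j)}\equiv0\text{ on }\Delta\}.$$

Recovering coefficients requires some identifiability. The following condition concerns one level $\tau$ and places no restriction on levels away from it.

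- **C3** There are positive constants $c_1,c_2,c_3,w_0$, with $[\tau-w_0,\tau+w_0]\subset(0,\tau_U]$, such that:
  - (i) almost surely, $Q_Y(\tau+w\mid Z)-Q_Y(\tau-w\mid Z)\le c_1w$ for $0<w\le w_0$;
  - (ii) $\mathrm{pr}\{|Z^Tb|\ge c_2,\ C\ge Q_Y(\tau+w_0\mid Z)\}\ge c_3$ for all unit vectors $b$ with $\|b\|_0\le5K$.

**Theorem 3.** *Assume C1, C2 and (1), with $k(\beta_0)\le K$ and $\kappa\ge\kappa_0$. Put $\varepsilon_n^2=K\log(pn)L^6/n$. For a constant $c$ depending only on $\tau_U$ and $\kappa$, the following hold together with probability at least $1-4/n^2$.*

*(i) (Coverage and size.) $\beta_0\in\mathcal C_K$, and $\mathcal L(F_\beta)\le c\varepsilon_n^2$ for all $\beta\in\mathcal C_K\cup\{\hat\beta\}$.*

*(ii) (No false selection.) $\hat S(\Delta)\subset S_0(\Delta)$ for every $\Delta$.*

*(iii) (Coefficients.) At every level $\tau$ satisfying C3 with $c\varepsilon_n\le w_0\sqrt{c_3}$, all $\beta\in\mathcal C_K\cup\{\hat\beta\}$ satisfy*

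$$\|\beta(\tau)-\beta_0(\tau)\|_2\le\frac{c\,c_1}{c_2\sqrt{c_3}}\,\varepsilon_n .$$

*Hence $\hat S(\Delta)=S_0(\Delta)$ if, for each $j\in S_0(\Delta)$, $|\beta_0^{(j)}(\tau)|$ exceeds this bound at some such $\tau\in\Delta$.*

Part (ii) allows $\Delta$ to be chosen after seeing the data, which is useful for locating a partial effect. Part (iii) shows that errors need not accumulate over levels. The coefficients at $\tau$ are estimated at a nearly parametric rate however irregular the densities and the censoring are at lower levels.

### 2.4 An extension to nonlinear quantile models

Linearity enters the proof of Theorem 1 only through a count of sign patterns. Let $\mathcal Q$ be a class of real functions of $z$ that contains the constants. Suppose that it has pseudo-dimension $d$, meaning that the sets $\{(z,u):q(z)>u\}$ have Vapnik–Chervonenkis dimension $d$. We assume the usual measurability of suprema over $\mathcal Q$.

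In Sections 2.1 and 2.2, replace $z^T\beta(\tau)$ by a jointly measurable $q_\tau(z)$ with every $q_\tau\in\mathcal Q$, and set $\lambda_n=0$.

**Theorem 4.** *Under C1–C2, the resulting estimator satisfies*

$$E\,\mathcal L(\hat F)\le c(\tau_U)\,L^6\Big\{\inf_{\alpha\ \mathrm{admissible}}\operatorname{app}(\alpha)+\frac{d\log n}n\Big\}.$$

This estimator has no tuning parameter, and $\mathcal Q$ need not be convex. Under model (1) without sparsity, the bound is of order $p\log^7n/n$.

## 3 Examples

Two examples show that C2 and the model for the lower levels are both needed.

**Example 1 (atoms).** This is the classical lower bound for isotonic regression. Let $\xi$ be uniform on $\{1,\dots,p\}$, let $Z^{(j)}=I(\xi\ge j)$, and let $C=\infty$. For $\omega\in\{0,1\}^p$, let $Y\in\{0,1\}$ satisfy

$$\mathrm{pr}(Y=0\mid\xi=j)=\pi_j=\tau_U\{1-(2j-\omega_j)/(4p)\}.$$

The $\pi_j$ decrease, so $Q_Y(\tau\mid Z)=I(\tau>\pi_\xi)$ is either zero or a single component of $Z$. Model (1) therefore holds with $k=1$.

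Changing one $\omega_j$ moves $\pi_j$ by $\tau_U/(4p)$, and the two sample laws have Kullback–Leibler divergence $O(n/p^3)$. Take $p$ to be a large multiple of $n^{1/3}$. Assouad's lemma (Tsybakov, 2009), applied to the estimation of $F_0(0\mid Z)$, shows that every estimator has worst-case risk at least of order $p^{-2}\asymp n^{-2/3}$. So the rate in Theorem 1 is unattainable without C2.

**Example 2 (unmodeled lower quantiles).** Suppose that linearity is assumed only on $(\tau_L,\tau_U]$, with $\tau_L>0$. We use a mixture argument in the spirit of Robins and Ritov (1997). Let $Z=(1,\xi)^T$, with $\xi$ uniform on $m$ points. In each case below, $Y$ is uniform within each of three intervals, with the probabilities shown, and $C\in\{1,\infty\}$.

| | $[0,1]$ | $[1,2]$ | $[2,3]$ | $\mathrm{pr}(C=1)$ |
|---|---|---|---|---|
| Type A | $\tau_L$ | $0$ | $1-\tau_L$ | $1/2$ |
| Type B | $0$ | $\tau_L$ | $1-\tau_L$ | $0$ |
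| Pooled | $\tau_L/2$ | $\dfrac{\tau_L}{2(1-\gamma)}$ | $\dfrac{3(1-\tau_L)}{4(1-\gamma)}$ | $\gamma=\dfrac{1-\tau_L}{4-2\tau_L}$ |

In the first scenario, each of the $m$ points is given type A or B by a fair coin. In the second, every point has the pooled law. Both scenarios satisfy C1 and C2, and both have quantiles free of $\xi$ above $\tau_L$.

The pooled law of $(X,\delta)$ is exactly the average of the laws for A and B. The two samples therefore have the same distribution unless a value of $\xi$ repeats, which has probability at most $n^2/m$. Yet $\gamma<1/4$, so the pooled law puts less mass on $[2,3]$. The two intercepts then differ at every $\tau\in(\tau_L,\tau_U]$, by an amount free of $n$ and $m$. Letting $m\to\infty$ shows that no estimator of the intercept is uniformly consistent.

## 4 Remarks

Theorem 1 and Example 2 bear on the closing suggestion of Peng, Xu and Kutner (2014), that covariate-dependent censoring be handled by modeling it. If only an interior range of quantiles is modeled, some further restriction of that kind is unavoidable. If the model extends down to level zero and C1–C2 hold, the censoring law can be left unrestricted at a logarithmic cost.

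Our results describe what is statistically possible. We have no efficient algorithm for $\hat\beta$ or $\mathcal C_K$, and we report no simulations. Where their regularity conditions hold, the methods of He et al (2022) are practical and have smaller logarithmic factors. We do not claim that the power of $L$ or the signal condition in Theorem 3(iii) is sharp, and we do not derive a limit distribution.

## Appendix A: Proof of Theorem 1

We index levels by $t=-\log(1-\tau)\in(0,H]$ and write $\beta(t)$. Then $\Lambda_\beta(u\mid z)=|\{t:z^T\beta(t)\le u\}|$, where $|\cdot|$ is Lebesgue measure on $(0,H]$. The symbol $\lesssim$ hides constants depending only on $\tau_U$ and, from Section A.5 on, also on $\kappa$. Put $D_k=k\log(pn)$.

By Sauer's lemma and a union over supports, any $m$ pairs $(z_l,u_l)$ satisfy

$$\#\big\{(I(z_l^Tb>u_l))_{l\le m}:\ \|b\|_0\le k\big\}\le\{p(m+1)\}^k.\tag{4}$$

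Fix an admissible $\alpha$ with $\operatorname{app}(\alpha)<\infty$. Write $\Lambda_{0i}=\Lambda_0(\cdot\mid Z_i)$ and $M_i(u)=N_i(u)-\Lambda_{0i}(u\wedge X_i)$. For $\beta\in\mathcal B_n$, set

$$u_i^*=X_i\wedge\bar u_i,\quad s_i^*=\sigma_i(u_i^*),\quad v_i=v(r_i;[0,s_i^*]),\quad V^2=\sum_iv_i^2,$$

$$e_i=\Lambda_{0i}-a_i,\quad d_i=v\big(e_i;(-\infty,X_i\wedge Z_i^T\alpha(H)]\big),\quad U^2=\sum_id_i^2 .$$

The quantity $U$ does not depend on $\beta$, and $EU^2=n\operatorname{app}(\alpha)$.

**Proposition A.** *There is $c_0=c_0(\tau_U)$ such that, with probability at least $1-3/n^2$,*

$$T_n(\alpha,\beta)\ge\frac{V^2}{64L}-c_0L^5\{U^2+D_{k(\beta)}\}\qquad\text{for all }\beta\in\mathcal B_n .$$

To prove it, put $g_i(u)=I(u\le\bar u_i)\varphi_i\{\sigma_i(u)\}$ and decompose

$$T_n(\alpha,\beta)=\frac12\sum_i\int_0^{s_i^*}\varphi_i\,dr_i+\sum_i\int_{-\infty}^{u_i^*}g_i\,de_i+\sum_i\int g_i\,dM_i\equiv I+II+III.$$

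For any 1-Lipschitz $r$, the function $\varphi$ in (3) is $2L$-Lipschitz and bounded by $2H$. By C2, each $\Lambda_{0i}(Y_i)$ is standard exponential. The event $\Omega_0=\{\max_i\Lambda_{0i}(Y_i)\le3\log n\}$ therefore has probability at least $1-n^{-2}$. We drop the index $i$ when treating one subject.

### A.1 The term I

Let $r^*(s)=r(s\wedge s^*)$. Since $(r-A_hr)(s)=\int_{s-h}^s\{1-(s-x)/h\}\,dr(x)$,

$$\int_0^{s^*}(r-A_hr)\,dr=\frac12\iint\Big(1-\frac{|s-x|}h\Big)_+dr^*(x)\,dr^*(s)=\frac1{2h}\int_{\mathbb R}\{r^*(s+h)-r^*(s)\}^2ds.\tag{5}$$

We compare these integrals with the 2-variation by a dyadic argument of Rademacher–Menshov type (see Lewko and Lewko, 2012).

Let $\theta$ be uniform on $[0,h_1]$. Let $Q_j$ be the sum of squared increments of $r^*$ on the grid $\theta+h_j\mathbb Z$, and let $f_j$ be its linear interpolant on that grid. For $h=h_j$, expression (5) equals $E_\theta Q_j/2$.

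If a function $f$ vanishes on a grid, then

$$v(f;\mathbb R)^2\le2\sum_{\text{cells}}(\text{total variation of }f\text{ on the cell})^2.\tag{6}$$

To see this, split each increment that crosses the grid at its first and last grid points. The middle part is zero.

The function $r^*$ is constant on each side of $[0,2H]$, so $f_1$ varies on at most two cells. Hence $v(f_1;\mathbb R)^2\le2Q_1$. On a cell of level $j-1$ whose halves have increments $x$ and $x'$, the function $f_j-f_{j-1}$ has total variation $|x-x'|$. So (6) gives $v(f_j-f_{j-1};\mathbb R)^2\le4Q_j$. Finally, $r^*-f_L$ is 2-Lipschitz and nonzero on at most $2H/h_L+1$ cells, so (6) gives $v(r^*-f_L;\mathbb R)^2\le32Hh_L$.

By the triangle and Cauchy–Schwarz inequalities,

$$v(r^*;\mathbb R)^2\le8L\sum_{j=1}^LQ_j+64Hh_L .$$

Average over $\theta$, sum over subjects, and use $h_L\le4H/n$. This gives

$$I\ge\frac{V^2}{32L}-8H^2.\tag{7}$$

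This bound holds path by path, so it does not involve the censoring law.

### A.2 The term II

We use a truncated form of the argument of Young (1936). Since $A_hr$ is an average of delayed copies of $r$, we have $v(\varphi_i;[0,s_i^*])\le2Lv_i$.

Let $\varphi^{[j]}(s)=\varphi(h_j\lfloor s/h_j\rfloor)$, so that $\varphi^{[0]}=0$ on $[0,2H]$. Consider $\varphi^{[j]}-\varphi^{[j-1]}$ on a cell of level $j-1$. It vanishes on the left half. On the right half it equals the increment of $\varphi$ over the left half. The preimages of these halves under $\sigma$ are disjoint intervals, so Cauchy–Schwarz gives

$$\Big|\int_{-\infty}^{u_i^*}(\varphi_i^{[j]}-\varphi_i^{[j-1]})\circ\sigma_i\,de_i\Big|\le2Lv_id_i .$$

Also $|\varphi-\varphi^{[L]}|\le2Lh_L$. On $\Omega_0$, the total variation of $e_i$ up to $u_i^*$ is at most $3\log n+H$. Hence, on $\Omega_0$,

$$|II|\le2L^2VU+cL^2\le\frac{V^2}{128L}+128L^5U^2+cL^2.\tag{8}$$

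### A.3 The term III

We condition on all $(Z_i,C_i)$ and use chaining (Dudley, 1967). At resolution $\eta$, the weights $g_i$ can be approximated from $H/\eta$ quantile surfaces, which costs entropy of order $D_k/\eta$. The squared approximation error is of order $\eta L^2(V^2+U^2)$. The product of the two is free of $\eta$, and this is what yields the parametric rate.

**Step 1: representation by quantile curves.** Fix a subject, with its function $a$. For any nondecreasing curve $t\mapsto q_t\in(-\infty,\infty]$, define

$$b(u)=|\{t:q_t<u\}|,\qquad y(s)=|\{t:t+a(q_t)\le s\}|,\qquad r(s)=s_+-2y(s).$$

The map $t\mapsto t+a(q_t)$ increases at least at unit rate. So $y$ is nondecreasing and 1-Lipschitz, and $r$ is 1-Lipschitz.

Put $\sigma=a+b$. If $t<b(u)$ then $t+a(q_t)<\sigma(u)$, and if $t>b(u)$ then $t+a(q_t)>\sigma(u)$. Thus $y\{\sigma(u)\}=b(u)$ and $r\{\sigma(u)\}=a(u)-b(u)$.

Define $\varphi$ by (3), and let $g(u)=I\{u\le Z^T\alpha(H)\wedge q_H\}\varphi\{\sigma(u)\}$. For $q_t=Z^T\beta(t)$ these definitions agree with the earlier ones.

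**Step 2: rounding.** Let $\nu=n^{-4}$. For each subject, divide the line into at most $(H+1)/\nu+1$ cells, open on the left, on each of which the continuous function $a+F_0$ rises by at most $\nu$. Round $q_t=Z^T\beta(t)$ up to the right endpoint $q_t^\circ$ of its cell. A superscript $\circ$ marks the objects that Step 1 builds from $q^\circ$.

Let $\mathcal G_k$ be the set of rounded vectors $((Z_i^Tb)^\circ)_{i\le n}$ with $\|b\|_0\le k$. By (4), $\log\#\mathcal G_k\lesssim D_k$.

Since $|a(q_t^\circ)-a(q_t)|\le\nu$, we have $|r^\circ-r|\le2\nu$. Let $\chi_t$ be the indicator of the cell containing $q_t$. Then $0\le b-b^\circ\le\int_0^H\chi_t\,dt$, and so

$$|g-g^\circ|\le4L\nu+2L\int_0^H\chi_t\,dt+2H\chi_H .$$

A member of $\mathcal G_k$ specifies one cell per subject. By Chernoff's bound, the number of subjects whose $Y_i$ falls in the specified cell exceeds $\zeta$ with probability at most $e^{1-\zeta}$. Outside an event of probability $n^{-2}$, this number is therefore $\lesssim D_k$ for all $k$ and all members of $\mathcal G_k$.

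On $\Omega_0$, the part of any cell lying below $X_i$ has $\Lambda_{0i}$-measure at most $n^3\nu=1/n$. On these two events,

$$\Big|\sum_i\int(g_i-g_i^\circ)\,dM_i\Big|\lesssim LD_{k(\beta)}.\tag{9}$$

Put $u^\circ=X\wedge Z^T\alpha(H)\wedge q_H^\circ$, $s^\circ=\sigma^\circ(u^\circ)$ and $v^\circ=v(r^\circ;[0,s^\circ])$. If $u^\circ=u^*$, then $s^\circ\le s^*$ because $b^\circ\le b$. Otherwise $u^*=q_H$ and $b(u^*)=H$, so $s^\circ\le s^*+\nu$.

The function $r^\circ-r$ is 2-Lipschitz and bounded by $2\nu$, so its squared 2-variation on $[0,2H]$ is at most $16H\nu$. Consequently

$$\sum_i(v_i^\circ)^2\lesssim V^2+1.\tag{10}$$

**Step 3: approximation.** Let $1\le m\le L$ and $\eta=h_m$. We construct a function $g^{(m)}$ such that

$$\sup_u|g^\circ-g^{(m)}|\lesssim L\eta,\qquad \int_{-\infty}^X(g^\circ-g^{(m)})^2\,d\Lambda_0\lesssim L^2\eta\{(v^\circ)^2+d^2\},\tag{11}$$

where $d=d_i$ for the subject at hand. We take $g^{(1)}=0$. For $m\ge2$, the function $g^{(m)}$ will depend on $\beta$ only through the $J=H/\eta=2^{m-2}$ nodes $u_l=q^\circ_{l\eta}$, $1\le l\le J$.

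Define the backward oscillation

$$\omega(s)=\sup_{s-4\eta\le x\le s}|r^\circ(s)-r^\circ(x)|\le4\eta .$$

For $j\ge m$ we have $|r^\circ-A_{h_j}r^\circ|\le\omega$, so these scales can be discarded.

For $m\ge2$, put $u_0=-\infty$ and $s_l=l\eta+a(u_l)$, so that $y^\circ(s_l)=l\eta$. For $0\le l<J$, define

$$\tilde b(u)=l\eta+\min\{a(u)-a(u_l),\eta\}\quad(u_l<u\le u_{l+1}),$$

$$\tilde r(s)=s-2l\eta-\min(s-s_l,2\eta)\quad(s_l<s\le s_{l+1}).$$

Set $\tilde r(s)=0$ for $s\le0$ and $\tilde r(s)=s-2H$ for $s>s_J$. On these two ranges $\tilde r=r^\circ$.

On the $l$th pieces we have $b^\circ-l\eta\in[0,\eta]$, $y^\circ-l\eta\in[0,\eta]$ and $\sigma^\circ(u)\in[s_l,s_{l+1}]$. Since $r^\circ(s_l)=a(u_l)-l\eta$, it follows that

$$|b^\circ(u)-\tilde b(u)|\le\eta\wedge|r^\circ\{\sigma^\circ(u)\}-r^\circ(s_l)|,\qquad|r^\circ(s)-\tilde r(s)|\le2\eta\wedge|r^\circ(s)-r^\circ(s_l)| .$$

For $s\in[s_l,s_{l+1}]$ we claim that $2\eta\wedge|r^\circ(s)-r^\circ(s_l)|\le\omega(s)$. This is immediate if $s-s_l\le4\eta$. Otherwise $y^\circ$ rises by at most $\eta$ on $[s-4\eta,s]$, so $r^\circ$ rises there by at least $2\eta$. Thus

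$$|b^\circ-\tilde b|\le\omega\circ\sigma^\circ,\qquad|r^\circ-\tilde r|\le\omega\wedge2\eta .$$

Now define

$$g^{(m)}(u)=I\{u\le Z^T\alpha(H)\wedge u_J\}\sum_{j<m}\big[a(u)-\tilde b(u)-(A_{h_j}\tilde r)\{a(u)+\tilde b(u)\}\big].$$

For $j<m$, the function $A_{h_j}\tilde r$ has Lipschitz constant at most $(h_j+4\eta)/h_j\le3$. Hence, for every $m\ge1$,

$$|g^\circ(u)-g^{(m)}(u)|\le\Big(4L\omega+\sum_{j<m}A_{h_j}\omega\Big)\{\sigma^\circ(u)\}.\tag{12}$$

This proves the first part of (11).

For the second part, note that the right side of (12) involves $r^\circ$ only up to clock time $\sigma^\circ(u)$. For $u\le u^\circ$ we may therefore replace $r^\circ$ by $r^\circ(\cdot\wedge s^\circ)$. Let $o_l$ be the oscillation of this stopped function on $[(l-4)\eta,(l+1)\eta]$, for $l\in\mathbb Z$. Then $o_l\le5\eta$, and separating residues modulo 5 gives $\sum_lo_l^2\le5(v^\circ)^2$.

Let $P_l=\{u\le u^\circ:l\eta\le\sigma^\circ(u)<(l+1)\eta\}$. These intervals partition $(-\infty,u^\circ]$. On $P_l$, the right side of (12) is at most

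$$E_l=4Lo_l+\sum_{j<m}\frac{\eta}{h_j}\sum_{l'=l-h_j/\eta}^{l}o_{l'} .$$

For each $j$ the weights in the inner sum total at most 2. So $\max_lE_l\lesssim L\eta$ and $\sum_lE_l^2\lesssim L^2(v^\circ)^2$.

The $\Lambda_0$-measure of $P_l$ is at most $\eta+|e(P_l)|$, where $e(P_l)$ is the increment of $e$ over $P_l$. Moreover $\sum_le(P_l)^2\le d^2$. Both $g^\circ$ and $g^{(m)}$ vanish on $(u^\circ,X]$, so the integral in (11) is at most

$$\sum_lE_l^2\{\eta+|e(P_l)|\}\lesssim L^2\eta\{(v^\circ)^2+v^\circ d\}.$$

This completes the proof of (11).

**Step 4: chaining.** Let $f$ be a bounded measurable function, nonrandom given $(Z,C)$, and put $d\Lambda^f=e^f\,d\Lambda_0$. By C1 and C2, the conditional law of $Y$ is $e^{-\Lambda_0}d\Lambda_0$. Therefore

$$E\Big[\exp\Big\{\delta f(X)-\int_{-\infty}^X(e^f-1)\,d\Lambda_0\Big\}\,\Big|\,Z,C\Big]=\int_{-\infty}^Ce^{-\Lambda^f}d\Lambda^f+e^{-\Lambda^f(C)}=1 .$$

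We have $e^x-1-x\le x^2$ for $|x|\le1$. So for fixed functions $f_i$ and $\theta>0$ with $\theta|f_i|\le1$, Markov's inequality gives

$$\sum_i\int f_i\,dM_i\le\theta\sum_i\int_{-\infty}^{X_i}f_i^2\,d\Lambda_{0i}+\frac\zeta\theta\tag{13}$$

with probability at least $1-e^{-\zeta}$.

Apply (13) with $f_i=g_i^{(m-1)}-g_i^{(m)}$, for $2\le m\le L$. When $k(\beta)\le k$, the family $(f_i)_{i\le n}$ takes at most $(\#\mathcal G_k)^{2^{m-2}}$ values. Choose $\zeta=c2^mD_k$, with $c$ so large that the total failure probability over all these families, all $m$ and all $k$ is at most $n^{-2}$. Choose $\theta=\gamma/(L^4h_m)$. By (11), this is allowed when $\gamma$ is a small enough constant.

By (10) and (11), the right side of (13) is

$$\lesssim\gamma L^{-2}(V^2+U^2+1)+\gamma^{-1}L^4D_k .$$

On $\Omega_0$, the first part of (11) also gives $|\sum_i\int(g_i^\circ-g_i^{(L)})\,dM_i|\lesssim L^2$. Sum over $m$, add (9), and fix $\gamma=\gamma(\tau_U)$ small enough. With probability at least $1-3/n^2$, the event $\Omega_0$ holds and

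$$-III\le\frac{V^2}{128L}+cL^5\{U^2+D_{k(\beta)}\}\qquad\text{for all }\beta\in\mathcal B_n .$$

Together with (7) and (8), this proves Proposition A. ∎

### A.4 From the sample to a new subject

Let $P$ be the law of $(Z,X)$ and $P_n$ its empirical version. Put

$$R(z,x)=\sup_{u\le x}|\Lambda_\alpha(u\mid z)-\Lambda_\beta(u\mid z)| .$$

Beyond $\bar u_i$, one of $a_i,b_i$ equals $H$, so their distance is nonincreasing. Hence $R(Z_i,X_i)\le v_i$, and $P_nR^2\le V^2/n$.

Discard the null set on which $z^T\alpha(\cdot)$ is not strictly increasing. For $s\in(0,H]$, define

$$B^+(s,b)=\{(z,x):z^T\alpha(s)\le x,\ z^T\alpha(s)<z^Tb\},\qquad B^-(s,b)=\{(z,x):z^Tb\le x\wedge z^T\alpha(s)\}.$$

On $(0,H]$ the first set decreases in $s$ and the second increases. Take both to be empty for other $s$. Let

$$B(t,w)=B^+\{t+w,\beta(t)\}\cup B^-\{t-w,\beta(t)\}.$$

**Lemma B.** *With probability at least $1-n^{-2}$, the following hold for all $\beta\in\mathcal B_n$. For all $w\ge2H/n$, all $m\ge1$ and all levels $t_1,\dots,t_m$,*

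$$P\Big\{\bigcup_{l\le m}B(t_l,w)\Big\}\le2P_n(R\ge w/2)+\frac{c\,mD_{k(\beta)}}n.\tag{14}$$

*Moreover, $PR^2\lesssim\{V^2+D_{k(\beta)}\}/n$.*

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993) in the following form. Suppose that a class of sets picks out at most $\Gamma$ subsets of any $2n$ points. Then, with probability at least $1-\pi$, all its members satisfy $PB\le2P_nB+4\log(4\Gamma/\pi)/n$.

Apply this to unions of at most $2m$ sets $B^\pm(s,b)$, with $\|b\|_0\le k$ and $s\in\{H/n,2H/n,\dots,H\}$. By (4), $\log\Gamma\lesssim mD_k$. Take $\pi=2^{-m-k}n^{-2}$ and a union bound over $m$ and $k$.

If $w\ge2H/n$, then $B(t,w)$ lies in a union of at most two such sets, with $b=\beta(t)$. We can choose them with $s\ge t+w/2$ in $B^+$ and $s\le t-w/2$ in $B^-$.

At a sample point in this $B^+$, the time $u=Z_i^T\alpha(s)\le X_i$ has $a_i(u)=s$ and $b_i(u)\le t$. At a sample point in this $B^-$, the time $u=Z_i^T\beta(t)\le X_i$ has $b_i(u)=t$ and $a_i(u)\le s$. In both cases $R\ge w/2$, which proves (14).

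At a new covariate value the fitted quantiles may cross, so for the second claim we draw levels at random. Suppose that $R(z,x)>2w$, and let $u\le x$ be a time at which the gap exceeds $2w$. There are two cases.

- If $\Lambda_\alpha(u\mid z)-\Lambda_\beta(u\mid z)>2w$, then the levels $t<\Lambda_\alpha(u\mid z)-w$ with $z^T\beta(t)>u$ have measure exceeding $w$.
- If the gap has the opposite sign, then the levels $t>\Lambda_\alpha(u\mid z)+w$ with $z^T\beta(t)\le u$ have measure exceeding $w$.

For each such level, $(z,x)\in B(t,w)$. Draw $m=\lceil H/w\rceil$ independent uniform levels. The union in (14) then contains $(z,x)$ with probability at least $1-e^{-1}>1/2$. Averaging (14) over these levels gives, for $2H/n\le w\le H$,

$$P(R>2w)\le4P_n(R\ge w/2)+\frac{cD_{k(\beta)}}{nw}.$$

Insert this in $PR^2=\int_0^{H/2}8wP(R>2w)\,dw$. The range $w<2H/n$ contributes $O(n^{-2})$, and the second claim follows. ∎

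### A.5 Completion of the proof

We first relate $R$ to the loss. Put $\psi=|\Lambda_\beta-\Lambda_0\wedge H|$, so that $|F_\beta-F_0\wedge\tau_U|\le\psi$. The function $\psi$ is nonincreasing beyond $Q_Y(\tau_U\mid Z)$.

The event $Y\ge Q_Y(\tau_U\mid Z)$ has probability $1-\tau_U$ given $(Z,C)$. On this event $\sup_{u\le X}\psi=\sup_{u\le C}\psi$.

Also $|\Lambda_\alpha-\Lambda_0\wedge H|$ is at most $|\Lambda_\alpha-\Lambda_0|$, and it is nonincreasing beyond $Z^T\alpha(H)$. Its supremum over $u\le X$ therefore has mean square at most $\operatorname{app}(\alpha)$. With Lemma B, these facts give

$$\mathcal L(F_\beta)\le\frac{2\{PR^2+\operatorname{app}(\alpha)\}}{1-\tau_U}\lesssim\frac{V^2+D_{k(\beta)}}n+\operatorname{app}(\alpha).\tag{15}$$

Take $\kappa_0=\max(2c_0,3)$, and work on the events of Proposition A and Lemma B. Since $\alpha\in\mathcal B_n$ almost surely, the proposition and the antisymmetry of $T_n$ give

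$$W_n(\alpha)\le c_0L^5U^2,\qquad W_n(\beta)\ge\frac{V^2}{64L}-c_0L^5U^2-\frac{\lambda_nk(\beta)}2-\lambda_nk(\alpha).\tag{16}$$

By the definition of $\hat\beta$, with $V$ evaluated at $\hat\beta$,

$$\frac{V^2}{64L}+\frac{\lambda_nk(\hat\beta)}2\le2c_0L^5U^2+2\lambda_nk(\alpha)+1.\tag{17}$$

Hence $V^2+D_{k(\hat\beta)}\lesssim L^6\{U^2+D_{k(\alpha)}\}$. Substitute this in (15) and take expectations, using $EU^2=n\operatorname{app}(\alpha)$. The exceptional event has probability at most $4/n^2$, and $\mathcal L\le1$. Taking the infimum over $\alpha$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $Z=(1,\xi^T)^T$ with $\xi\sim N(0,I_{p-1})$, let $C=\infty$, and let $Y\mid\xi\sim N(\xi^T\theta,1)$. If $\theta$ has $s=k-1$ nonzero components, then (1) holds with $k(\beta_0)\le k$.

For two parameters $\theta$ and $\theta'$, the supremum distance between the capped conditional distribution functions is at least

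$$\tau_U-\Phi\{\Phi^{-1}(\tau_U)-|\xi^T(\theta-\theta')|\}\gtrsim1\wedge|\xi^T(\theta-\theta')| .$$

Its mean square is therefore $\gtrsim1\wedge\|\theta-\theta'\|_2^2$.

Since $p-1\ge8s$, there are $N\ge8$ binary vectors of length $p-1$ and weight $s$, at pairwise Hamming distance at least $s/2$, with $\log N\gtrsim k\log(p/k)$. This follows from Massart (2007, Lemma 4.10). If that lemma supplies fewer than eight vectors, use eight with disjoint supports.

Multiply these vectors by $\gamma/\sqrt s$, where $\gamma^2=1\wedge\{\log N/(3n)\}$. Their squared distances lie in $[\gamma^2/2,2\gamma^2]$. The Kullback–Leibler divergences between the sample laws are then at most $n\gamma^2\le(\log N)/3$.

By Fano's inequality, every test among these $N$ laws has maximal error probability at least $1/3$. The square root of the loss obeys the triangle inequality, so every estimator has maximal risk $\gtrsim\gamma^2$. ∎

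## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Take $\alpha=\beta_0$ in Appendix A, so that $U=0$. Work on the events of Proposition A and Lemma B.

The first inequality in (16) gives $\beta_0\in\mathcal C_K$, which implies (ii). The second gives $V^2\lesssim n\varepsilon_n^2$ for every $\beta\in\mathcal C_K$. Inequality (17) gives the same bound for $\hat\beta$. It also gives $k(\hat\beta)\le4K$, because $\lambda_n>2$. Part (i) now follows from (15).

For (iii), let $\beta\in\mathcal C_K\cup\{\hat\beta\}$ and $t=-\log(1-\tau)$. By (14) with $m=1$ and Markov's inequality, there is a constant $c_4$ such that

$$P\{B(t,w)\}\le c_4\varepsilon_n^2/w^2\qquad(2H/n\le w\le1).$$

Take $w=c\varepsilon_n/\sqrt{c_3}$, with $c$ so large that $w\ge2H/n$ and $c_4/c^2<1-\tau_U$. By assumption $w\le w_0$. Then $P\{B(t,w)\}<(1-\tau_U)c_3$.

Suppose that $\|\beta(\tau)-\beta_0(\tau)\|_2>c_1w/c_2$. This difference has at most $5K$ nonzero components. By C3(ii), C1 and C2, with probability at least $(1-\tau_U)c_3$ a new subject has both

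$$|Z^T\{\beta(\tau)-\beta_0(\tau)\}|>c_1w\quad\text{and}\quad X\ge Q_Y(\tau+w_0\mid Z).$$

By C3(i), $Z^T\beta(\tau)$ then lies outside $[Q_Y(\tau-w\mid Z),Q_Y(\tau+w\mid Z)]$. The map $\tau\mapsto-\log(1-\tau)$ has derivative at least 1, so $(Z,X)\in B(t,w)$. This contradicts the bound on $P\{B(t,w)\}$ and proves the inequality in (iii).

If $|\beta_0^{(j)}(\tau)|$ exceeds that bound, then every $\beta\in\mathcal C_K$ has $\beta^{(j)}(\tau)\ne0$. With (ii), this gives the last statement. ∎

**Proof of Theorem 4.** Appendix A uses linearity only in (4). For $\mathcal Q$, Sauer's lemma gives the bound $(m+1)^d$. The proof therefore applies with $k(\beta)\equiv d$ and $D_d=d\log n$. The two penalty terms in the criterion are then equal constants and cancel, so the penalized estimator is the one with $\lambda_n=0$. ∎
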